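# A Short Proof of a Corrected Limit Theorem for the Generalized Partially Functional Linear Model with Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiao, Li and Liu (2023) state a joint standard normal limit for the functional and scalar coefficient estimators in a generalized partially functional linear model with unknown link. We show that this theorem is false as printed, for every estimator, and give a short, self-contained proof of a corrected version. The correction keeps their statistic and their range $m_j=o(n^{1/4})$ of truncation levels. It fixes one scalar coefficient to identify the scale, and it replaces their iteration by a cross-fitted one-step estimator. We assume bounded predictors, a smooth monotone link, an index density bounded above and below, negligible truncation error, and moment, identifiability and smoothness conditions that are uniform in the dimension. We obtain the correct centering and covariance, and a necessary and sufficient condition for the printed limit to hold for this estimator. For compactly supported kernels, we also prove asymptotic normality of a cross-fitted local linear link estimator at interior points.

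**Keywords:** functional data analysis; unknown link function; one-step estimator; increasing dimension

**MSC:** 62G08; 62G20; 62R10

## 1. Introduction

In 1994, Weisberg and Welsh [1] fitted an unknown link by alternating between smoothing and coefficient estimation. In 1998, Chiou and Müller [2] allowed the variance function to be unknown as well. In 2011, Cui, Härdle and Zhu [3] treated single-index models of fixed dimension with an estimating equation in which the predictors are centered at their conditional mean given the index.

In 2005, Müller and Stadtmüller [4] proved a normal limit for the squared estimation error in a generalized functional linear model with $o(n^{1/4})$ components. They used a martingale central limit theorem, and their extension to unknown links assumes the conditions of [2] uniformly in the dimension. Quadratic forms of increasing dimension were studied further by Xu, Zhang and Wu [5] and by Peng and Schick [6].

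In 2021, Xiao, Wang and Liu [7] considered several functional and scalar predictors. In 2023, Xiao, Li and Liu [8] allowed the link in that model to be unknown. Their main result, Theorem 2, asserts a joint $N(0,I)$ limit for the standardized errors of all coefficients. Its proof relies on [7] and on earlier results for kernel estimators.

That statement cannot be proved at its printed strength, because it is false. The scale of the coefficients is not identified, the standardization ignores correlation between predictors, and the truncation error is not controlled. Proposition 1 shows that each defect alone defeats every estimator.

We therefore prove a corrected statement, Theorem 1. It keeps the statistic and the dimension range of [8], and it determines exactly when the printed limit holds for our estimator. It needs the normalization $\gamma_1=1$ and assumptions (A1)–(A5) below, some of which are absent from [8]. It concerns a one-step estimator, and we prove no limit theorem for the iteration in [8].

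The closest earlier results are [3,4], and we know of no earlier proof of Theorem 1. Our proof consists of three short lemmas and one Taylor expansion. It needs no martingale limit theorem, no uniform rates for kernel estimators, and no assumed root or initial estimator. Two observations make this possible. First, a smoothing spline on the estimated index recovers the conditional mean of the predictors, in all directions at once, directly from its normal equation. Second, a compactly supported test function of the statistic has derivative bounds that do not depend on the dimension.

The tools are borrowed. The centered score is that of [3], and cross-fitting comes from [9,10]. The initial estimator is a finite version of the min–max estimator of Audibert and Catoni [11]. Lemma 2 adapts the basic inequality for penalized least squares [12]. Lemma 3 uses Lindeberg's method [13] and is a joint version of the kind of result found in [5,6].

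Section 2 collects elementary facts, and Section 3 defines the model and the estimators. Section 4 contains the limit theorems and their proofs. Section 5 gives an example and the counterexamples, and Section 6 concludes.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n$. For a fixed $M$, let $\mathcal U=[-M-M^2,M+M^2]$, and let $\mathcal G$ be the set of $g\in C^2(\mathcal U)$ with $|g|,|g'|,|g''|\le M$.

(1) *Nets.* The ball of radius $M$ in $\mathbb R^p$ contains an $n^{-1/2}$-net $\Theta_n$ with $\log|\Theta_n|\lesssim p\log n$, by comparison of volumes. The class $\mathcal G$ contains a uniform $O(n^{-1/2})$-net $\mathcal G_n$ with $\log|\mathcal G_n|\lesssim n^{1/4}\log n$. To construct it, round function values to multiples of $n^{-1/2}$ on a grid of mesh about $n^{-1/4}$, and keep one function for each pattern. Linear interpolation gives the error bound.

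(2) *Interpolation.* Suppose $|v''|\lesssim1$ on an interval $\Omega$ of length at least $b$. Then
$$\sup_\Omega\,(|v|+b|v'|)\lesssim b^{-1/2}\|v\|_{L^2(\Omega)}+b^2 .$$
Indeed, on a subinterval of length $b$, the function $v$ is within $O(b^2)$ of each of its tangent lines, and all norms on affine functions are equivalent.

(3) *Sobolev space.* Let $H=H^2(\mathcal U)$, with $\|\phi\|_H^2=\int(\phi^2+\phi'^2+\phi''^2)$. Then $\sup(|\phi|+|\phi'|)\lesssim\|\phi\|_H$. In particular, $\phi(y)=\langle e_y,\phi\rangle_H$ for some $e_y\in H$ with $\|e_y\|_H\lesssim1$.

(4) *Sample second moments.* For i.i.d. vectors $y_i$, summing the variances of the entries gives
$$E\Big\|N^{-1}\sum_{i=1}^Ny_iy_i^T-Ey_1y_1^T\Big\|_F^2\le E|y_1|^4/N .$$

(5) *Lindeberg's inequality.* Let $\zeta_i$ be i.i.d. and centered with covariance $V$, and let $G\sim N(0,V)$. If the third derivative of $F$ is bounded by $1$ in operator norm, then
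$$\Big|EF\Big(n^{-1/2}\sum_{i=1}^n\zeta_i\Big)-EF(G)\Big|\le n^{-1/2}\big(E|\zeta_1|^3+E|G|^3\big).$$
To see this, replace the summands by Gaussian ones, one at a time. The Taylor terms of order at most two have equal expectations.

## 3. Model and Estimation

### 3.1. Notation

The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A vector of growing dimension is $o_p(1)$ if its Euclidean norm is. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are $L^2$ and $L^4$ norms over a new observation, with any estimators held fixed.

### 3.2. Model

We observe $n$ independent copies of $(Y,X_1,\dots,X_d,Z)$. The predictors $X_j\in L^2(T)$ and $Z\in\mathbb R^q$ are centered, and
$$Y=g(\eta)+\varepsilon,\qquad \eta=\sum_{j=1}^d\langle X_j,\beta_j\rangle+Z^T\gamma,$$
with $E[\varepsilon\mid X,Z]=0$ and $E[\varepsilon^2\mid X,Z]=\sigma^2(g(\eta))$. The link $g$ is unknown.

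As in the proofs of [8], the function $\sigma$ and the orthonormal bases $(\rho_{jk})_{k\ge1}$ are treated as known. Write $\xi_{jk}=\langle X_j,\rho_{jk}\rangle$ and $\chi_{jk}=\langle\beta_j,\rho_{jk}\rangle$. An estimator $\hat\beta_j$ lies in the span of $\rho_{j1},\dots,\rho_{jm_j}$. Put
$$\omega=g'/(\sigma\circ g),\qquad d_G(\hat\beta_j,\beta_j)=\|\omega(\eta)\langle X_j,\hat\beta_j-\beta_j\rangle\|_2,\qquad o_l=E[\omega(\eta)^2Z_l^2].$$
Theorem 2 of [8] asserts that the variables
$$\frac{n\,d_G^2(\hat\beta_j,\beta_j)-m_j}{\sqrt{2m_j}}\quad(1\le j\le d),\qquad \sqrt{no_l}\,(\gamma_l-\hat\gamma_l)\quad(1\le l\le q)\tag{1}$$
converge jointly to $N(0,I)$. The formula for $d_G^2$ in [8] omits the cross term between retained and discarded components. This makes no difference to any result below.

Outside Section 5.2, we fix the scale by $\gamma_1=1$ and let $S_n$ be the vector (1) without its $l=1$ coordinate. Set
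$$X^\circ=(X_1,\dots,X_d,Z_2,\dots,Z_q),\qquad\beta^\circ=(\beta_1,\dots,\beta_d,\gamma_2,\dots,\gamma_q).$$
Let $W\in\mathbb R^p$ list the scores $\xi_{jk}$ with $k\le m_j$, followed by $Z_2,\dots,Z_q$. Let $\theta$ list the corresponding coefficients. Then
$$\eta=Z_1+W^T\theta+r,\qquad r=\sum_jr_j,\qquad r_j=\sum_{k>m_j}\xi_{jk}\chi_{jk}.$$
The coordinates of $W$ fall into blocks $a=1,\dots,d+q-1$, one for each predictor. Block $a$ has size $m_a$, with $m_a=1$ for $a>d$.

Define
$$\pi(\eta)=E[W\mid\eta],\qquad R=W-\pi(\eta),\qquad x=\omega(\eta)R,\qquad J=E[xx^T].$$
Let $\Lambda$ be the block diagonal part of $\Gamma=E[\omega(\eta)^2WW^T]$. The statistic (1) is standardized by $\Lambda$, whereas the limit is governed by $J$.

### 3.3. Estimation

For ease of notation, let $4$ divide $n$. Split the sample into halves $\mathcal I_1,\mathcal I_2$ of size $N=n/2$, and put $\delta=n^{-3/8}\log n$.

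**Step 1** Let $\mathcal F$ be the finite set of functions $g_1(Z_1+W^T\theta_1)$ with $g_1\in\mathcal G_n$ and $\theta_1\in\Theta_n$. With $\operatorname{clip}(t)=\max(-1,\min(t,1))$, define
$$L(F,F')=\sum_{i\in\mathcal I_1}\operatorname{clip}\Big(\frac{(Y_i-F_i)^2-(Y_i-F_i')^2}{\log n}\Big).$$
Choose $\tilde F=\tilde g(Z_1+W^T\tilde\theta)$ to minimize $\max_{F'\in\mathcal F}L(F,F')$ over $F\in\mathcal F$. If no term is clipped, this is least squares.

**Step 2** For $i\in\mathcal I_2$, put $u_i=Z_{i1}+W_i^T\tilde\theta$. Define $\tilde\pi$ coordinatewise, with $\tilde\pi_l$ the minimizer over $\phi\in H$ of
$$N^{-1}\sum_{i\in\mathcal I_2}(W_{il}-\phi(u_i))^2+\delta\|\phi\|_H^2 .$$

**Step 3** For $i\in\mathcal I_2$, put
$$\tilde\sigma_i=\sigma(\tilde g(u_i)),\quad\tilde\omega_i=\frac{\tilde g'(u_i)}{\tilde\sigma_i},\quad\tilde x_i=\tilde\omega_i(W_i-\tilde\pi(u_i)),\quad\tilde e_i=\frac{Y_i-\tilde g(u_i)}{\tilde\sigma_i}.$$
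Make one least squares update,
$$\hat\theta^{(2)}=\tilde\theta+\Big(\sum_{i\in\mathcal I_2}\tilde x_i\tilde x_i^T\Big)^{-1}\sum_{i\in\mathcal I_2}\tilde x_i\tilde e_i .$$
Exchange the halves to obtain $\hat\theta^{(1)}$. The estimator is $\hat\theta=(\hat\theta^{(1)}+\hat\theta^{(2)})/2$, and its coordinates give $\hat\beta_j$ and $\hat\gamma_l$.

**Step 4** For $i$ in either half, put $\hat u_i=Z_{i1}+W_i^T\hat\theta'$, where $\hat\theta'$ is obtained by applying Steps 1–3 to the other half alone. Let $\hat g$ be the local linear smoother [14] of all $n$ pairs $(\hat u_i,Y_i)$, with kernel $k$ and bandwidth $h$.

If a matrix to be inverted is singular, the estimator may be defined arbitrarily. The proofs show that this has probability tending to zero.

## 4. Asymptotic Properties

The constant $M$ is known, while $c,C>0$ need not be. The model may depend on $n$ provided that $d$, $q$ and these constants do not. Truncated models, in which $r=0$, are therefore included.

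- **(A1)** $|Z_1|,\|X^\circ\|,\|\beta^\circ\|\le M$ and $g\in\mathcal G$. The function $\sigma$ is $C$-Lipschitz with values in $[c,C]$, and $E[|\varepsilon|^3\mid X,Z]\le C$.
- **(A2)** The index $\eta$ has a density $f$ supported on an interval $\Omega$, on which $c\le f\le C$ and $|g'|\ge c$.
- **(A3)** Let $\ell=\sum_a\ell_a$, where $\ell_a$ is any continuous linear functional of the $a$th component of $X^\circ$. Then $E\ell^4\le C(E\ell^2)^2$. Moreover, for every $u=Z_1+\langle X^\circ,\beta'\rangle$ with $\|\beta'\|\le M$,
$$\sum_aE\ell_a^2\le C\,E\operatorname{Var}(\ell\mid u).$$
- **(A4)** The function $\pi$ has a $C^2$ version on $\mathcal U$ with $|w^T\pi^{(\nu)}|\le C\|w^TW\|_2$ for all $w\in\mathbb R^p$ and $\nu=0,1,2$.
- **(A5)** The matrix $\Lambda$ is invertible. For each $j\le d$, we have $m_j\to\infty$, $m_j=o(n^{1/4})$ and $nEr_j^2\to0$.

**Remark 1.** *(A1) and (A2) are quantitative forms of the compact support, smoothness, invertibility and density requirements of [8], with a third moment bound added. (A3) is a scale-free fourth moment bound together with an identifiability condition. (A3), (A4) and the condition on $r_j$ do not appear in [8]. Section 5.1 shows that the assumptions can hold together.*

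Steps 2 and 3 commute with invertible linear changes of coordinates. In the proofs we therefore replace $(W,\theta)$ by $(\Lambda^{-1/2}W,\Lambda^{1/2}\theta)$, so that $\Lambda=I$. Since $|\omega|$ is bounded above and below on $\Omega$, (A3) with $u=\eta$ shows that the eigenvalues of $J$ and $EWW^T$ are bounded above and away from zero. It also gives $E|W|^4+E|R|^4\lesssim p^2$.

Put $\tau=\delta^{2/5}$. From $p=o(n^{1/4})$ we obtain all the rate relations needed for $\hat\theta$:
$$\sqrt{p/n}\lesssim\delta,\qquad\sqrt\delta+\delta\sqrt p+p/\sqrt n\lesssim\tau,\qquad\tau\sqrt p+\tau\delta\sqrt n\to0.\tag{2}$$

### 4.1. Convergence of the Preliminary Estimators

Write $u=Z_1+W^T\tilde\theta$, $\Delta=\eta-u$, $s=\theta-\tilde\theta$ and $v=g-\tilde g$.

**Lemma 1.** *Under (A1)–(A5), with probability tending to one,*
$$\|\Delta\|_4+|s|+\|v(\eta)\|_2\lesssim\delta,\qquad\sup_\Omega\,(|v|+|v'|)\lesssim\tau .$$

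**Proof.** Let $\mu=g(\eta)$ and $\lambda=1/\log n$. Some $F^*\in\mathcal F$ satisfies $\|F^*-\mu\|_2\lesssim n^{-1/2}$. For $F\in\mathcal F$, the variable $t=\lambda[(Y-F^*)^2-(Y-F)^2]$ satisfies
$$Et=\lambda\big(\|F^*-\mu\|_2^2-\|F-\mu\|_2^2\big),\qquad Et^2\lesssim\lambda^2\|F-F^*\|_2^2 .$$
Since $e^{\operatorname{clip}(t)}\le1+t+t^2$ for all real $t$, it follows for large $n$ that
$$E\exp\big\{L(F^*,F)+\tfrac12N\lambda\|F-\mu\|_2^2\big\}\lesssim1 .$$
By Markov's inequality and a union bound, with probability $1-O(1/n)$ the exponent is at most $A=\log(n|\mathcal F|)$ for every $F$.

On this event $\max_FL(F^*,F)\le A$. The definition of $\tilde F$ then gives $L(F^*,\tilde F)=-L(\tilde F,F^*)\ge-A$. Hence $\|\tilde F-\mu\|_2^2\le4A/(N\lambda)\lesssim\delta^2$.

By (A2), $|g(y)-g(y')|\ge c|y-y'|$ on $\Omega$. Applying this to two conditionally independent copies of $\eta$ given $u$ yields $\operatorname{Var}(\eta\mid u)\lesssim\operatorname{Var}(\mu\mid u)$. As $\Delta$ is a linear functional of $X^\circ$, (A3) gives
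$$\|\Delta\|_4^2\lesssim E\operatorname{Var}(\Delta\mid u)=E\operatorname{Var}(\eta\mid u)\lesssim E\operatorname{Var}(\mu\mid u)\le\|\mu-\tilde g(u)\|_2^2\lesssim\delta^2 .$$
The bound on $s$ follows from $W^Ts=\Delta-r$. The bound on $\|v(\eta)\|_2$ follows from $|v(\eta)|\le|\mu-\tilde F|+M|\Delta|$. Finally, use $f\ge c$ and fact (2) of Section 2 with $b=\tau$. □

Until the proof of Theorem 1(i) is complete, we condition on $\mathcal I_1$ and work on the event of Lemma 1. All bounds are uniform over this event, so they also hold unconditionally. Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the empirical inner product and norm on $\mathcal I_2$. Fact (4) gives $\sup_{|w|=1}\|w^TR\|_N=O_p(1)$.

**Lemma 2.** *Under (A1)–(A5),*
$$\sup_{|w|=1}\|w^T(\tilde\pi(u)-\pi(\eta))\|_N=O_p(\sqrt\delta).$$

**Proof.** The smoother is linear, so $w^T\tilde\pi$ is the fit to the responses $w^TW_i$. Put $\phi_0=w^T\pi$ and $\phi=w^T\tilde\pi-\phi_0$. By (A4), $\|\phi_0\|_H\lesssim1$. The normal equation in the direction $\phi$ reads
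$$\begin{aligned}\|\phi(u)\|_N^2+\delta\|\phi\|_H^2={}&\langle w^TR,\phi(\eta)\rangle_N+\langle w^TR,\phi(u)-\phi(\eta)\rangle_N\\&+\langle\phi_0(\eta)-\phi_0(u),\phi(u)\rangle_N-\delta\langle\phi_0,\phi\rangle_H .\end{aligned}$$
By fact (3), the first term on the right is at most
$$\|\phi\|_H\Big(\sum_{l=1}^p\Big\|N^{-1}\sum_iR_{il}\,e_{\eta_i}\Big\|_H^2\Big)^{1/2}.$$
Because $E[R\mid\eta]=0$, the sum over $l$ has expectation $O(p/n)=O(\delta^2)$. By fact (3) again, the other three terms together are
$$\lesssim\big(\|w^TR\|_N\|\Delta\|_N+\|\Delta\|_N+\delta\big)\|\phi\|_H .$$

The right side is thus $O_p(\delta)\|\phi\|_H$, uniformly in $w$. This forces $\|\phi\|_H=O_p(1)$, and then $\|\phi(u)\|_N^2=O_p(\delta)$. It remains to note that $\|\phi_0(u)-\phi_0(\eta)\|_N\lesssim\|\Delta\|_N=O_p(\delta)$. □

### 4.2. Asymptotic Convergence of $\hat\theta$

Let $V=\Lambda^{1/2}J^{-1}\Lambda^{1/2}$, with blocks $V_{ab}$, and put $\kappa_a=\operatorname{tr}V_{aa}-m_a$. Define a vector $b_n$ and a matrix $\Sigma_n$, both indexed by the blocks, by
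$$(b_n)_a=\begin{cases}\kappa_a/\sqrt{2m_a},&a\le d,\\0,&a>d,\end{cases}\qquad(\Sigma_n)_{ab}=\begin{cases}\|V_{ab}\|_F^2/\sqrt{m_am_b},&a,b\le d,\\V_{ab},&a,b>d,\\0,&\text{otherwise}.\end{cases}$$
For $y\in\mathbb R^p$ with blocks $y_a$, define $Q(y)$ by
$$Q_a(y)=\frac{|y_a|^2-\operatorname{tr}V_{aa}}{\sqrt{2m_a}}\quad(a\le d),\qquad Q_a(y)=-y_a\quad(a>d).$$

**Lemma 3.** *Suppose that the eigenvalues of $V$ are bounded above and away from zero, and that $m_a\to\infty$ for $a\le d$. Let $\zeta_i$ be i.i.d. and centered, with covariance $V$ and $E|\zeta_1|^3=o(\sqrt n)$. If $y=n^{-1/2}\sum_i\zeta_i+o_p(1)$, then $\Sigma_n^{-1/2}Q(y)\xrightarrow{d}N(0,I)$.*

**Proof.** Let $G\sim N(0,V)$ and fix a vector $t$. Let $D$ be block diagonal, with blocks $t_aI/\sqrt{2m_a}$ for $a\le d$ and zero otherwise. Let $\alpha_l$ be the eigenvalues of $V^{1/2}DV^{1/2}$. Diagonalization gives
$$t^TQ(G)=\sum_l\{\alpha_l(G_l'^2-1)+c_lG_l'\},$$
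where the $G_l'$ are independent standard normal variables and $\max_l|\alpha_l|\to0$. The variance is $\sum_l(2\alpha_l^2+c_l^2)=t^T\Sigma_nt$. By the eigenvalue bounds on $V$, it lies between two positive multiples of $|t|^2$. Passing to subsequences, we may therefore assume that $\Sigma_n\to\Sigma$ with $\Sigma$ invertible. Then
$$\log Ee^{it^TQ(G)}=\sum_l\Big\{-i\alpha_l-\tfrac12\log(1-2i\alpha_l)-\frac{c_l^2}{2(1-2i\alpha_l)}\Big\}\to-\tfrac12t^T\Sigma t .$$

Now fix a smooth, compactly supported function $\varphi$. Wherever $Q(y)\in\operatorname{supp}\varphi$, we have $|y_a|^2\lesssim m_a$. The first two derivatives of $Q$ are therefore bounded there, and its third derivative vanishes. Hence $\varphi\circ Q$ and its first three derivatives are bounded on $\mathbb R^p$, uniformly in $n$.

The bound on the first derivative lets us discard the $o_p(1)$ term. Since $E|G|^3\lesssim(\operatorname{tr}V)^{3/2}\le E|\zeta_1|^3$, fact (5) then gives $E\varphi(Q(y))-E\varphi(Q(G))\to0$. Thus $Q(y)\xrightarrow{d}N(0,\Sigma)$. □

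**Theorem 1.** *Assume $\gamma_1=1$ and (A1)–(A5). Let $\hat\theta$ be given by Steps 1–3, and write $\sigma_i=\sigma(g(\eta_i))$. Then:*

*(i) In Euclidean norm,*
$$\sqrt n\,\Lambda^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\Lambda^{1/2}J^{-1}x_i\varepsilon_i/\sigma_i+o_p(1).$$

*(ii) $\Sigma_n^{-1/2}(S_n-b_n)\xrightarrow{d}N(0,I)$.*

*(iii) The uncorrected limit $S_n\xrightarrow{d}N(0,I)$ holds if and only if $\kappa_a=o(\sqrt{m_a})$ for every block $a$. In particular, it holds if $J=\Lambda$.*

**Proof.** (i) Let $\mathbf X$ and $\tilde{\mathbf X}$ have rows $x_i^T$ and $\tilde x_i^T$ for $i\in\mathcal I_2$, and write $\omega_i=\omega(\eta_i)$. Lemma 1 gives $|\tilde\sigma_i-\sigma_i|+|\tilde\omega_i-\omega_i|\lesssim\tau+|\Delta_i|$, and $E[\Delta^2|R|^2]\lesssim\delta^2p$ by the Cauchy–Schwarz inequality. Moreover,
$$\tilde x_i-x_i=(\tilde\omega_i-\omega_i)R_i+\tilde\omega_i(\pi(\eta_i)-\tilde\pi(u_i)).$$
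Lemma 2, fact (4) and the relations (2) therefore yield
$$\|\tilde{\mathbf X}-\mathbf X\|=O_p(\tau\sqrt n),\qquad\|\mathbf X\|+\|\tilde{\mathbf X}\|=O_p(\sqrt n),\qquad\|\hat J-J\|=O_p(\tau),\tag{3}$$
where $\hat J=\tilde{\mathbf X}^T\tilde{\mathbf X}/N$.

Taylor's formula gives
$$Y_i-\tilde g(u_i)=\varepsilon_i+v(\eta_i)+\tilde g'(u_i)\Delta_i+O(\Delta_i^2).$$
Divide by $\tilde\sigma_i$ and substitute $\Delta_i=R_i^Ts+\pi(\eta_i)^Ts+r_i$. This gives
$$\tilde e_i=\varepsilon_i/\tilde\sigma_i+x_i^Ts+\psi(\eta_i)+z_i,\qquad\psi=\frac{v}{\sigma\circ g}+\omega\,\pi^Ts,\tag{4}$$
with $|z_i|\lesssim\tau|v(\eta_i)|+\tau|\Delta_i|+\Delta_i^2+|r_i|$. By Lemma 1, (A4), (A5) and (2),
$$\|\psi(\eta)\|_2\lesssim\delta,\qquad\sup_\Omega|\psi|\lesssim\tau,\qquad nEz_i^2\to0 .$$
We apply $N^{-1/2}\tilde{\mathbf X}^T$ to each of the four terms in (4), using (2) and (3).

- *The noise.* The vectors $\tilde x_i/\tilde\sigma_i$ do not involve the responses in $\mathcal I_2$. Given the predictors, $N^{-1/2}\sum_i(\tilde x_i/\tilde\sigma_i-x_i/\sigma_i)\varepsilon_i$ has second moment
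$$\lesssim\frac pN\|\tilde{\mathbf X}-\mathbf X\|^2+\frac1N\sum_i(\tau^2+\Delta_i^2)|x_i|^2=O_p(p\tau^2)=o_p(1).$$
- *The linear term.* We have $N^{-1/2}\tilde{\mathbf X}^T\mathbf Xs=\sqrt N\hat Js+O_p(\tau\delta\sqrt n)=\sqrt N\hat Js+o_p(1)$.
- *The function of the index.* Replacing $\tilde{\mathbf X}$ by $\mathbf X$ costs $O_p(\tau\delta\sqrt n)=o_p(1)$. Since $E[x\mid\eta]=0$, the sum $N^{-1/2}\sum_ix_i\psi(\eta_i)$ has second moment $O(p\tau^2)=o(1)$.
- *The remainder.* We have $N^{-1/2}\tilde{\mathbf X}^Tz=O_p(|z|)=o_p(1)$.

The linear term cancels the initial error $\tilde\theta-\theta=-s$, so
$$\sqrt N(\hat\theta^{(2)}-\theta)=\hat J^{-1}\Big(N^{-1/2}\sum_{i\in\mathcal I_2}x_i\varepsilon_i/\sigma_i+o_p(1)\Big).$$
The bracket is $O_p(\sqrt p)$. Replacing $\hat J$ by $J$ therefore costs $O_p(\tau\sqrt p)=o_p(1)$. Averaging over the two halves proves (i).

(ii) The summands $\zeta_i=J^{-1}x_i\varepsilon_i/\sigma_i$ have covariance $V$, and $E|\zeta_i|^3\lesssim p^{3/2}=o(\sqrt n)$. Thus Lemma 3 applies to $y=\sqrt n(\hat\theta-\theta)$.

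By the triangle inequality and (A5), $\sqrt n\,d_G(\hat\beta_j,\beta_j)=|y_j|+o(1)$. Since $|y_j|=O_p(\sqrt{m_j})$, we obtain $S_n-b_n=Q(y)+o_p(1)$, which proves (ii).

(iii) We have $\Gamma-J=E[\omega^2\pi\pi^T]\succeq0$ and $\Gamma_{aa}=I$, so $\operatorname{tr}J_{aa}\le m_a$. Also
$$V+J-2I=(V-I)J(V-I)\succeq\lambda_{\min}(J)(V-I)^2 .$$
Taking the trace of the $a$th diagonal block gives
$$\sum_b\|(V-I)_{ab}\|_F^2\lesssim\kappa_a .$$
If every $\kappa_a=o(\sqrt{m_a})$, it follows that $b_n\to0$ and $\Sigma_n\to I$. Then (ii) gives $S_n\xrightarrow{d}N(0,I)$.

Conversely, suppose that $S_n\xrightarrow{d}N(0,I)$. By (ii), $b_n$ is bounded, and every limit point $(b,\Sigma)$ of $(b_n,\Sigma_n)$ satisfies $N(b,\Sigma)=N(0,I)$. Thus $b_n\to0$, which is the stated condition for $a\le d$. Likewise $(\Sigma_n)_{aa}\to1$, which is the condition for $a>d$. □

### 4.3. Asymptotic Convergence of $\hat g$

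The next result is the counterpart of Theorem 3 of [8]. It covers the whole bandwidth range of that theorem, for compactly supported kernels.

**Theorem 2.** *Assume $\gamma_1=1$ and (A1)–(A5), with $g$, $f$ and $\sigma$ independent of $n$. Let $k$ be a symmetric Lipschitz density supported in $[-1,1]$, and put $\mu_2=\int t^2k(t)\,dt$. Suppose that $nh^4\to\infty$ and $nh^5=O(1)$. At every interior point $u_0$ of $\Omega$ where $f$ is continuous, the estimator of Step 4 satisfies*
$$\sqrt{nh}\,\big[\hat g(u_0)-g(u_0)-\tfrac12h^2\mu_2g''(u_0)\big]\xrightarrow{d}N\Big(0,\frac{\sigma^2(g(u_0))\int k^2}{f(u_0)}\Big).$$

**Proof.** In this proof, put $\Delta_i=\eta_i-\hat u_i$, $t_i=(\eta_i-u_0)/h$ and $\hat t_i=(\hat u_i-u_0)/h$. Let $K(t)=k(t)(1,t)^T$ and $g_2(y)=g(y)-g(u_0)-g'(u_0)(y-u_0)$. By the local linear normal equations, $\sqrt{nh}\,[\hat g(u_0)-g(u_0)]$ is the first coordinate of
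$$\Big(\frac1{nh}\sum_iK(\hat t_i)(1,\hat t_i)\Big)^{-1}\frac1{\sqrt{nh}}\sum_iK(\hat t_i)\{\varepsilon_i+g_2(\eta_i)+g'(u_0)\Delta_i\}.\tag{5}$$
We treat the sum over each half conditionally on the other half. Theorem 1(i) and (A3) give $\lambda:=\|\Delta\|_4=O_p(\sqrt{p/n})$. Since $p=o(n^{1/4})$ and $nh^4\to\infty$, we have $\lambda=o_p(h^{3/2})$ and $\sqrt n\lambda^2/h=o_p(1)$.

We first replace $\hat t_i$ by $t_i$. A Lipschitz function supported in $[-1,1]$ changes by at most a constant times $\min(1,B_i)$, where
$$B_i=(|\Delta_i|/h)\,1\{|t_i|\le2\}+(|\Delta_i|/h)^3 .$$
Since $P(|t_i|\le2)\lesssim h$, Hölder's inequality gives
$$EB\lesssim\lambda h^{-1/4}+\lambda^3h^{-3}=o_p(h),\qquad E[B|\Delta|]\lesssim\lambda^2h^{-1/2}+\lambda^4h^{-3}=o_p(\sqrt{h/n}).$$
The matrix in (5) therefore changes by $o_p(1)$. The change in the $\varepsilon$ term has variance $\lesssim EB/h=o_p(1)$. Whenever $K(\hat t_i)\ne K(t_i)$, we have $|g_2(\eta_i)|\lesssim h^2+|\Delta_i|$. The change in the other two terms thus has absolute mean $\lesssim\sqrt{n/h}\,(h^2EB+E[B|\Delta|])=o_p(1)$.

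Next, consider a coordinate $K_l$ of $K$. The sum $(nh)^{-1/2}\sum_iK_l(t_i)\Delta_i$ over one half has variance $\lesssim\lambda^2/h=o_p(1)$. Its mean is
$$\tfrac12\sqrt{nh}\;w_n^T(\theta-\hat\theta')+O(\sqrt n\|r\|_2),\qquad w_n=h^{-1}E[K_l(t)\pi(\eta)].$$
The vector $w_n$ is deterministic and is bounded by (A4). Theorem 1(i) gives $w_n^T(\theta-\hat\theta')=O_p(n^{-1/2})$, so the mean is $o_p(1)$.

What remains of (5) involves only the true index. By Chebyshev's inequality, the matrix tends in probability to $f(u_0)\operatorname{diag}(1,\mu_2)$, and the $g_2$ term equals
$$\tfrac12\sqrt{nh^5}\,f(u_0)g''(u_0)(\mu_2,0)^T+o_p(1).$$
By Lyapunov's theorem, the $\varepsilon$ term tends to a centered normal vector with covariance $f(u_0)\sigma^2(g(u_0))\int KK^T$. Slutsky's lemma completes the proof. □

## 5. Examples

Both subsections use the process
$$X=c_0\sum_{k\ge1}k^{-1}s_k\rho_k,\tag{6}$$
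where $c_0>0$, the $s_k$ are independent random signs, and $(\rho_k)$ is the trigonometric basis. It has compact support in $L^2(T)$, and $E\int|X|^b<\infty$ for every $b$ by Khintchine's inequality.

### 5.1. A Model Satisfying the Assumptions

Let the $X_j$ be independent copies of (6), and let $Z_2,\dots,Z_q$ be further independent multiples of random signs. Scale them so that $\|X^\circ\|\le1/(4M)$, with $M\ge2$. Let $\eta$ be uniform on $[-1,1]$ and independent of $X^\circ$, and put $Z_1=\eta-\langle X^\circ,\beta^\circ\rangle$. Choose $\beta^\circ$, $g$, $\sigma$ and the errors as in (A1) and (A2).

Every index $u$ in (A3) satisfies $|u-\eta|\le1/2$. The event $|u|\le1/2$ therefore has probability $1/2$, and on it the conditional law of $X^\circ$ given $u$ is its unconditional law. Together with $E\ell^4\le3(E\ell^2)^2$, this proves (A3).

Here $\pi=0$, so (A4) holds. Condition (A5) holds if, for example, $\chi_{jk}=O(k^{-3})$ and $m_j\asymp n^{1/5}$. Finally $J=\Lambda$, so the uncorrected limit holds in this model.

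### 5.2. Counterexamples to the Printed Theorem

The hypotheses of [8] are compactly supported predictors, moment bounds, smooth link and variance functions, a positive Lipschitz density of the index, conditions on the kernel and bandwidth, and $m_j=o(n^{1/4})$.

**Proposition 1.** *No estimator gives (1) the limit $N(0,I)$ in all models satisfying those hypotheses. More precisely:*

*(a) The assertion fails for every estimator computed from the data alone.*

*(b) It still fails if $g$, $\beta_1$ and $\gamma_1$ are known and there is no truncation error.*

*(c) Truncation error alone can make the first coordinate of (1) tend to $+\infty$ for every estimator.*

**Proof.** Take $d=1$, let $X_1$ be the process (6), and let $g(y)=y$ and $\sigma=1$. Let $\varepsilon$ be standard normal and independent of the predictors.

For (a) and (b), put $\beta_1=0$, $q=3$ and $\gamma_1=1$. Let $Z$ be an invertible linear image of a uniform point on the unit sphere of $\mathbb R^3$, independent of $X_1$. Choose it so that $EZ_2^2=EZ_3^2=1$ and $EZ_2Z_3=3/5$. By Archimedes' theorem, $\eta=Z^T\gamma$ is uniform on an interval for every $(\gamma_2,\gamma_3)$. The hypotheses of [8] therefore hold.

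(a) The parameters $(g,\gamma)$ and $(g(\cdot/2),2\gamma)$ give the same law of the data, and both satisfy the hypotheses. The asserted limit would make $\hat\gamma_1$ converge in probability to both $1$ and $2$.

(b) We use the classical Bayes argument. Give $(\gamma_2,\gamma_3)$ a standard normal prior. The posterior of $\gamma_2$ is normal, and its variance $v_n$ is the first diagonal entry of
$$\Big(I+\sum_i(Z_{i2},Z_{i3})^T(Z_{i2},Z_{i3})\Big)^{-1}.$$
Hence $nv_n\to25/16$ almost surely. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. For any estimator, the prior average of $P(\sqrt n|\hat\gamma_2-\gamma_2|\le1)$ therefore has upper limit at most $2\Phi(4/5)-1$, where $\Phi$ is the standard normal distribution function.

On the other hand, $o_2=1$. If the asserted limit held for every $(\gamma_2,\gamma_3)$, dominated convergence would make this average tend to $2\Phi(1)-1$. This is a contradiction.

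(c) Put $\chi_{1k}=1/k$, $q=1$ and $\gamma_1=1$. Let $\eta$ be uniform on $[-1,1]$ and independent of $X_1$, and set $Z_1=\eta-\langle X_1,\beta_1\rangle$. The hypotheses of [8] again hold. Every $\hat\beta_1$ in the span of the first $m_1$ basis functions satisfies
$$d_G^2(\hat\beta_1,\beta_1)\ge c_0^2\sum_{k>m_1}k^{-4}\ge\frac{c_0^2}{3(m_1+1)^3}.$$
Since $n/m_1^4\to\infty$, the first coordinate of (1) tends to $+\infty$. □

## 6. Conclusions

The main theorem of [8] is false as printed. Under $\gamma_1=1$ and (A1)–(A5), its statistic, computed from the estimator of Steps 1–3, is asymptotically normal throughout the range $m_j=o(n^{1/4})$, with centering $b_n$ and covariance $\Sigma_n$. The printed standardization is then correct exactly when $\kappa_a=o(\sqrt{m_a})$ for every block.

The result has limitations. The bases and the variance function are treated as known, and the assumptions exclude unbounded predictors and index densities that vanish at the boundary. Step 1 is an exhaustive search, chosen for the brevity of its analysis. The later arguments use it only through Lemma 1, so any initial estimator in the same parameter sets with those rates may replace it.
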